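# Every confidence band is a concentration inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kato's inequality bounds the probability that a sum of dependent $[0,1]$-valued variables falls below the sum of its conditional expectations by more than a linear function of the observed sum. In the limit, his bound equals the probability that a Brownian bridge meets the same line. We explain this agreement and remove the restriction to lines. For every $n$, we couple the dependent sequence with $n$ independent uniform points, so that any confidence band for a distribution function with error probability $\epsilon$ becomes a concentration inequality with error probability $2\epsilon$. The factor 2 is optimal. For concave one-sided boundaries it drops to 1 as $n\to\infty$. As an application, an unconfirmed prediction of the mean can be used to replace the Chernoff coefficient $\sqrt{2\log(1/\epsilon)}$ by the best possible one.

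## 1. Introduction

Let $X_1,\dots,X_n$ take values in $[0,1]$ and be adapted to a filtration $\{\mathcal F_m\}$. We assume nothing else about them. Throughout, we write
$$p_m=E(X_m\mid\mathcal F_{m-1}),\qquad S_m=\sum_{j\le m}X_j,\qquad A_m=\sum_{j\le m}p_j .$$
In applications such as quantum key distribution, one observes $S_n$ and must bound $A_n$. The possible fluctuations depend on how biased the variables are, so the boundary value should depend on $S_n$. Kato [1] proved that, for $b\ge0$,
$$P\Big(A_n-S_n\ge\sqrt n\,\big(b+a(2S_n/n-1)\big)\Big)\le\exp\Big(-\frac{2(b^2-a^2)}{(1+\frac{4a}{3\sqrt n})^2}\Big).\tag{1}$$
The line is chosen from a prediction of $S_n$, and (1) remains valid if the prediction is wrong.

Doob's formula [2] says that a Brownian bridge of duration $T$ meets a line lying at heights $\alpha,\beta>0$ above its two endpoints with probability $e^{-2\alpha\beta/T}$. For the standard bridge $B$ and $b>|a|$, this gives
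$$P\big(B_t\ge b+a(2t-1)\text{ for some }t\in[0,1]\big)=e^{-2(b^2-a^2)},$$
which is the limit of the right side of (1). The time of this bridge corresponds to the observed frequency $S_n/n$, and not to the index $m$. Since the bridge is the limit of the uniform empirical process, we ask: *does every boundary that confines an empirical distribution function also confine the pair $(A_n,S_n)$?*

Earlier inequalities fall into two groups, and neither answers this question.

The first group applies Markov's inequality to exponential supermartingales. It includes the Azuma–Hoeffding inequality [3], inequality (1), the line-crossing bounds of [4], and the recent mixture bounds of Mannalath, Zapatero, Tamaki and Curty [5]. Mixtures allow curved boundaries, but at no value of $S_n$ do they improve on the Chernoff bound.

The second group compares tails with those of a simple model. Bentkus [6] obtained a binomial comparison with factor $e$, for a single threshold and nonrandom $p_m$. Storopoli [7] recently found exact worst-case probabilities when the number of trials is unrestricted. For binary variables and count-dependent upper thresholds on $A_n$, they are crossing probabilities of a Poisson process. These bounds do not use $n$, so at frequency $p$ they correspond to the variance $np$ instead of $np(1-p)$.

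We show that the answer is yes, up to an optimal factor 2. This holds for every $n$, for all $[0,1]$-valued variables, and for two-sided boundaries of arbitrary shape.

Section 2 states the results and Section 3 describes the ideas behind them. Sections 4 and 5 contain the proofs. Section 6 proves optimality and compares our bounds with earlier ones, and Section 7 records what remains open.

## 2. Main result

A *gamma measure with shape* $\tau$ is a random measure whose masses on disjoint sets are independent, the mass of $J$ having the $\mathrm{Gamma}(\tau(J),1)$ law. It is independent of its total mass after normalization. A *gamma measure on an interval* is one whose shape is Lebesgue measure.

For a gamma measure $\Gamma$ on $(0,n+1]$, put
$$Q(s)=\frac{\Gamma(0,s]}{\Gamma(0,n+1]},\qquad 0\le s\le n+1 .$$
Then $(Q(1),\dots,Q(n))$ has the law of the order statistics $(U_{(1)},\dots,U_{(n)})$ of $n$ independent uniform points in $[0,1]$. The other values $Q(s)\sim\mathrm{Beta}(s,n+1-s)$ are Stigler's fractional order statistics [8].

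**Theorem 1.** *For every adapted $[0,1]$-valued sequence $X_1,\dots,X_n$, a copy of the process $Q$ can be defined on an extension of the probability space so that, almost surely,*
$$P\big(Q(S_n)\le A_n/n\;\big|\;\mathcal F_n\big)\ge\tfrac12,\qquad P\big(Q(S_n+1)\ge A_n/n\;\big|\;\mathcal F_n\big)\ge\tfrac12 .$$

When $S_n$ is an integer, this says that $S_n$ is a conditional median of the number of uniform points below $A_n/n$. The law of $Q$ depends only on $n$, so the theorem gives bounds that hold for all sequences.

**Corollary 1.** *For any Borel functions $u_-,u_+:[0,n]\to\mathbb R$,*
$$P\Big(\frac{A_n}n\notin[u_-(S_n),u_+(S_n)]\Big)\le2P\big(Q(s)<u_-(s)\text{ or }Q(s+1)>u_+(s)\text{ for some }s\in[0,n]\big).\tag{2}$$
*In particular, suppose that $P(c_k^-\le U_{(k)}\le c_k^+\text{ for }k=1,\dots,n)\ge1-\epsilon$, and put $c_0^-=0$, $c_{n+1}^+=1$. Then*
$$P\Big(c^-_{\lfloor S_n\rfloor}\le\frac{A_n}n\le c^+_{\lceil S_n\rceil+1}\Big)\ge1-2\epsilon.\tag{3}$$

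Indeed, on the event on the left of (2), Theorem 1 gives the event on the right a conditional probability of at least $1/2$. (We take the space to be complete, so that this event is measurable.) To obtain (3), put $u_-(s)=c^-_{\lfloor s\rfloor}$ and $u_+(s)=c^+_{\lceil s\rceil+1}$, and use the monotonicity of $Q$.

The hypothesis of (3) is precisely the statement that the numbers $c_k^\pm$ define a confidence band for a continuous distribution function. One can therefore use the bands of Owen [9] or of Dümbgen and Wellner [10]. One can also design a band from a prediction and compute its exact level by Noé's recursion [11].

Inequality (2) also bounds the probability that $A_m/n\notin[u_-(S_m),u_+(S_m)]$ for *some* $m\le n$. To see this, replace all observations after the first such $m$ by zeros.

The next corollary is an explicit bound for the case where $S_n$ is predicted to lie in a window $[s_0,s_0+\ell]$.

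**Corollary 2.** *Let $0\le s_0<s_0+\ell\le n$, $x>0$ and $0<\epsilon<1$. Let $c$ be the upper $\epsilon/2$-quantile of the $\mathrm{Beta}(s_0+1,n-s_0)$ law. Then*
$$P\Big(s_0\le S_n\le s_0+\ell,\ \ A_n-S_n>nc-s_0+\sqrt{2\ell x}+x\Big)\le\epsilon+2e^{1-x}.\tag{4}$$

To derive this, put $d=\sqrt{2\ell x}+x$. Apply (2) with $u_-=0$, with $u_+(s)=c+(s-s_0+d)/n$ in the window, and with $u_+=1$ outside it. A crossing requires $Q(s_0+1)>c$, which has probability $\epsilon/2$, or
$$R:=\sup_{0\le r\le\ell}\big\{(n+1)\big(Q(s_0+1+r)-Q(s_0+1)\big)-r\big\}>d .$$
The expression in braces equals $E(M_r\mid Q)$, where $M_r=\Gamma(s_0+1,s_0+1+r]-r$ is a martingale. We use Jensen's inequality, and then Doob's $L^k$ inequality for $e^{\lambda M_r/k}$ with $k\to\infty$. For $0<\lambda<1$ they give
$$Ee^{\lambda R}\le E\sup_{r\le\ell}e^{\lambda M_r}\le e\,Ee^{\lambda M_\ell}\le\exp\Big(1+\frac{\ell\lambda^2}{2(1-\lambda)}\Big).$$
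Taking $\lambda=\sqrt{2x}/(\sqrt\ell+\sqrt{2x})$ yields $P(R>d)\le e^{1-x}$, and (4) follows.

Finally, the factor 2 is absent from the limit of (1) because a line is concave.

**Theorem 2.** *If $f:[0,1]\to\mathbb R$ is continuous and concave, then*
$$\limsup_{n\to\infty}\ \sup\ P\big(A_n-S_n\ge\sqrt n\,f(S_n/n)\big)\le P\big(B_t\ge f(t)\text{ for some }t\in[0,1]\big),$$
*where the supremum is over all adapted $[0,1]$-valued sequences of length $n$.*

## 3. Key ideas

This section is an informal guide to the proof of Theorem 1.

### 3.1. The first key

Suppose that the variables are binary. Place $n$ uniform points in $[0,1]$ and a marker at each end. At step $m$, move the left marker inward at speed $p_m$ and the right marker at speed $1-p_m$, until one of them meets a new point.

The left marker is first with probability $p_m$, independently of the distance covered. The remaining points are uniform between the markers. We can therefore generate the sequence by letting $X_m=1$ when the left marker is first.

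This is a finite-horizon counterpart of the time change that turns a point process into a Poisson process [12]. Exploring from both ends lets a single empirical process record both the successes and the failures.

### 3.2. The second key

After $n$ steps the left marker has collected exactly $S_n$ points. The gap between the markers is
$$\Big(\sum_{m\le n}D_mp_m,\ \ \sum_{m\le n}D_mp_m+D_{n+1}\Big),$$
where $(D_1,\dots,D_{n+1})$ is uniform on the simplex and independent of the sequence. The endpoints are Dirichlet averages of the kind used by Gaffke [13], applied here to the conditional means.

We show that each endpoint lies on the correct side of the plain average $A_n/n$ with probability at least $1/2$. This is the source of the factor 2.

### 3.3. The third key

If $X_m$ is fractional, the markers must collect fractions of a point, and the gamma measure makes this meaningful. A formula of Lamperti [14] shows that the distances they cover are still mixed sums of independent gamma variables. Such sums are unimodal, which is what the median estimate needs.

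## 4. Proof of Theorem 1

For a finite measure $\tau$ on $[0,1]$, let $\gamma$ be a gamma measure with shape $\tau$. Write $\mu_\tau$ for the law of
$$(\xi,\eta)=\Big(\int r\,\gamma(dr),\ \int(1-r)\,\gamma(dr)\Big).$$
For $z,w\ge1$,
$$Ee^{-(z-1)\xi-(w-1)\eta}=\exp\Big(-\int\log\big(rz+(1-r)w\big)\,\tau(dr)\Big).\tag{5}$$
In particular, $\mu_\tau*\mu_{\tau'}=\mu_{\tau+\tau'}$.

**Lemma 1.** *For $0<\kappa\le1$ and $0<\theta<1$ there is a measure $\nu$ on $[0,1]$, with mass $\kappa$ and $\int r\,\nu(dr)=\theta\kappa$, such that*
$$\log\big(\theta z^\kappa+(1-\theta)w^\kappa\big)=\int\log\big(rz+(1-r)w\big)\,\nu(dr),\qquad z,w>0.\tag{6}$$

*Proof.* For $\kappa=1$, take the point mass $\delta_\theta$. For $\kappa<1$, Stieltjes inversion gives the classical formula
$$\frac{y^{\kappa-1}}{1+y^\kappa}=\int_0^\infty\frac{K(t)}{y+t}\,dt\quad(y>0),\qquad K(t)=\frac{\sin\pi\kappa}{\pi}\,\frac{t^{\kappa-1}}{t^{2\kappa}+2t^\kappa\cos\pi\kappa+1},$$
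where $K$ is Lamperti's probability density [14]. Put $c=(\theta/(1-\theta))^{1/\kappa}$ and integrate in $y$ from $c$ to $cz/w$:
$$\log\big(1-\theta+\theta(z/w)^\kappa\big)=\kappa\int_0^\infty\log\frac{cz/w+t}{c+t}\,K(t)\,dt .$$
Adding $\kappa\log w$ gives (6), with $\nu$ the image of $\kappa K(t)\,dt$ under $t\mapsto c/(c+t)$. Differentiating (6) in $z$ at $z=w=1$ gives the first moment. ∎

The next lemma performs one step of the exploration in reverse.

**Lemma 2.** *Let $X$ take at most two values in $[0,1]$ and have mean $p$. Let $L\ge1$, and suppose that, given $X$, $\Gamma'$ is a gamma measure on $(X,X+L]$. Using independent extra randomness, one can construct nonnegative random measures $\Lambda^-$ on $(0,1]$ and $\Lambda^+$ on $(L,L+1]$ with the following properties.*

1. *Unconditionally, $\Gamma'+\Lambda^-+\Lambda^+$ is a gamma measure on $(0,L+1]$.*
2. *The pair of total masses of $\Lambda^-$ and $\Lambda^+$ is determined by the extra randomness and the law of $X$. It has law $\mu_\tau$ for a probability measure $\tau$ with mean $p$.*

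*Proof.* If $X=p$ is constant, take independent gamma measures on $(0,p]$ and $(p+L,L+1]$. Then $\tau=p\delta_1+(1-p)\delta_0$.

Otherwise let $X$ take the values $x<y$, and put $\theta=P(X=y)$ and $\kappa=y-x$. Consider the consecutive intervals
$$J=(x,y],\qquad I=(y,x+L],\qquad J'=(x+L,y+L].$$
The measure $\Gamma'$ is carried by $J\cup I$ if $X=x$, and by $I\cup J'$ if $X=y$.

Write $\Gamma'|_J=gD$ and $\Gamma'|_{J'}=g'D'$, where $g,g'$ are the masses and $D,D'$ are probability measures. One of the two masses is zero. On that interval, choose the probability measure to be an independent normalized gamma measure.

Given either value of $X$, the objects $D$, $D'$, $\Gamma'|_I$ and $(g,g')$ are independent, and the laws of the first three do not depend on that value. Hence the four objects are also independent unconditionally. Moreover,
$$Ee^{-(z-1)g-(w-1)g'}=(1-\theta)z^{-\kappa}+\theta w^{-\kappa}=(zw)^{-\kappa}\big(\theta z^\kappa+(1-\theta)w^\kappa\big).$$

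Draw an independent pair $(\alpha,\beta)$ with law $\mu_\nu$, where $\nu$ is given by Lemma 1. By (5) and (6), its Laplace transform is the reciprocal of the last factor. Thus $g+\alpha$ and $g'+\beta$ are independent $\mathrm{Gamma}(\kappa,1)$ variables. It follows that $\Gamma'+\alpha D+\beta D'$ is a gamma measure on $(x,y+L]$.

Let $\Lambda^-$ be $\alpha D$ plus an independent gamma measure on $(0,x]$. Let $\Lambda^+$ be $\beta D'$ plus an independent gamma measure on $(y+L,L+1]$. Both properties hold with
$$\tau=x\delta_1+\nu+(1-y)\delta_0 ,$$
which has mass $1$ and mean $x+\theta\kappa=p$. ∎

We now prove the median estimate. For a single gamma variable, sharper bounds of this kind are classical [15]. We need weights of both signs.

**Lemma 3.** *Let $\rho$ be a finite measure with compact support in $(-\infty,1]$ and $\int w\,\rho(dw)=0$. Let $Z=\int w\,\gamma(dw)$, where $\gamma$ is a gamma measure with shape $\rho$, and let $Y$ be an independent standard exponential variable. Then $P(Z+Y\ge0)\ge1/2$.*

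*Proof.* We may assume $\rho(0,1]>0$, since otherwise $Z=0$. Let $N$ be an independent standard normal variable and let $v>0$. The variable $Z+\sqrt vN$ has a smooth positive density $f$ and characteristic function
$$\chi(t)=\exp\Big(-\frac{vt^2}2-\int\log(1-itw)\,\rho(dw)\Big).$$
Its Lévy density is $k(s)/|s|$, where $k(s)=\int_{\{sw>0\}}e^{-s/w}\rho(dw)$ is nonincreasing in $|s|$ on each half-line. The law is therefore self-decomposable. By Yamazato's theorem [16], every self-decomposable law on $\mathbb R$ is unimodal.

Put $\varphi(w)=Ef(-wY)$. This is the density of $Z+\sqrt vN+wY$ at zero. Integrate the identity
$$\chi'(t)=\chi(t)\Big(-vt+\int\frac{iw}{1-itw}\,\rho(dw)\Big)$$
over $t\in\mathbb R$. Fourier inversion and $\int w\,d\rho=0$ give
$$\int w\,\big(\varphi(w)-f(0)\big)\,\rho(dw)=vf'(0).\tag{7}$$

We claim that $\varphi(1)\le f(0)$. Suppose not. Then $f$ exceeds $f(0)$ somewhere on the negative half-line, so its mode is negative. Hence $f'(0)\le0$, and $\varphi(w)\le f(0)$ for $w<0$.

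By unimodality, there is also $s_0>0$ such that $f(-s)-f(0)$ is nonnegative on $[0,s_0]$ and nonpositive on $[s_0,\infty)$. For $0<w\le1$ the function $e^{-s(1/w-1)}$ is nonincreasing in $s$, so
$$w\big(\varphi(w)-f(0)\big)=\int_0^\infty\big(f(-s)-f(0)\big)e^{-s/w}ds\ge e^{-s_0(1/w-1)}\big(\varphi(1)-f(0)\big)>0 .$$
The left side of (7) is then positive and the right side is not. This contradiction proves the claim.

Let $h$ be the density of $Z+\sqrt vN+Y$. It satisfies $h'=f-h$ and $h(0)=\varphi(1)$, so $h'(0)\ge0$. By the heat equation,
$$\frac d{dv}P(Z+\sqrt vN+Y\ge0)=\frac12\int_0^\infty h''(s)\,ds=-\frac12h'(0)\le0 .$$
This probability tends to $1/2$ as $v\to\infty$. Since $Z+Y$ has no atom, it tends to $P(Z+Y\ge0)$ as $v\to0$. ∎

We can now prove the theorem in three steps.

**Reduction to two values.** We use the standard decomposition of a law into two-point laws with the same mean. Let $P_m$ be the conditional law of $X_m$ given $\mathcal F_{m-1}$. If $X_m=p_m$, put $X_m'=p_m$. Otherwise use fresh randomness to draw $X'_m$ from the normalized restriction of $|t-p_m|P_m(dt)$ to the side of $p_m$ opposite to $X_m$. The normalizing constant $C$ is the same for both sides.

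Let $x_m\le y_m$ be the ordered pair formed by $X_m$ and $X'_m$. For $x<p_m<y$, the pair $(x,y)$ arises with $X_m=y$, respectively $X_m=x$, with conditional weights
$$C^{-1}(p_m-x)P_m(dx)P_m(dy),\qquad C^{-1}(y-p_m)P_m(dx)P_m(dy).$$
Let $\mathcal G_m$ be generated by $\mathcal F_m$ and the pairs $(x_j,y_j)$ with $j\le\min(m+1,n)$. Given $\mathcal G_{m-1}$, the variable $X_m$ takes at most two values, and the displayed weights show that its mean is still $p_m$.

**Construction of $Q$.** We construct $\Gamma_n,\dots,\Gamma_0$ so that, given $\mathcal G_m$, $\Gamma_m$ is a gamma measure on $(S_m,S_m+n-m+1]$.

Draw $\Gamma_n$ using fresh randomness, and call its total mass $Y$. Once $\Gamma_m$ is defined, apply Lemma 2 conditionally on $\mathcal G_{m-1}$, with $L=n-m+1$ and with the origin moved to $S_{m-1}$. The construction in that lemma is measurable in its parameters. Put
$$\Gamma_{m-1}=\Gamma_m+\Lambda_m^-+\Lambda_m^+ .$$
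Then $\Gamma_0$ is a gamma measure on $(0,n+1]$, and we define $Q$ from it.

Since $S_{m-1}\le S_n\le S_{m-1}+n-m+1$, every $\Lambda_m^-$ is carried by $(0,S_n+1]$ and every $\Lambda_m^+$ by $(S_n,n+1]$. The measure $\Gamma_n$ is carried by both intervals. Let $\xi$ and $\eta$ be the total masses of $\sum_m\Lambda_m^-$ and $\sum_m\Lambda_m^+$. Then
$$Q(S_n)\le\frac{\xi}{\xi+\eta+Y},\qquad Q(S_n+1)\ge\frac{\xi+Y}{\xi+\eta+Y}.\tag{8}$$
Given $\mathcal G_n$, the variable $Y$ is standard exponential and independent of $(\xi,\eta)$. By property 2 of Lemma 2, $(\xi,\eta)$ has conditional law $\mu_\tau$, where $\tau=\tau_1+\dots+\tau_n$ has mass $n$ and first moment $A_n$.

**The median estimate.** Condition on $\mathcal G_n$, and put $\bar p=A_n/n$ and $Z=(1-\bar p)\xi-\bar p\eta$. Then $Z$ has the law of $\int(r-\bar p)\,\gamma(dr)$ with $\gamma$ of shape $\tau$, and $\int(r-\bar p)\,\tau(dr)=0$. By (8),
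$$Z+(1-\bar p)Y\ge0\ \Longrightarrow\ Q(S_n+1)\ge\bar p,\qquad -Z+\bar pY\ge0\ \Longrightarrow\ Q(S_n)\le\bar p .$$
If $\bar p\in\{0,1\}$, then $Z=0$ and both premises hold. Otherwise apply Lemma 3 with the weights $(r-\bar p)/(1-\bar p)\le1$, and with the weights $(\bar p-r)/\bar p\le1$. Each premise has conditional probability at least $1/2$. Since $\mathcal F_n\subset\mathcal G_n$, the theorem follows. ∎

## 5. Proof of Theorem 2

We now explore a Brownian bridge from both ends and use concavity in place of the median estimate. A related convexity argument, for a Poisson process explored from one end, appears in [7].

Let $g:\mathbb R\to\mathbb R$ be concave and piecewise linear with finitely many pieces. Let $G(s,x;t,y)$ be the probability that a Brownian bridge from $(s,x)$ to $(t,y)$ stays strictly below $g$. It vanishes outside
$$\Omega=\{s<t,\ x<g(s),\ y<g(t)\}.$$
On $\Omega$, the product of $G$ and the Gaussian transition density is the transition density of Brownian motion killed at $g$. Thus $G$ is smooth there. The backward and forward heat equations give
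$$G_s=-\tfrac12G_{xx},\qquad G_t=\tfrac12G_{yy}\qquad\text{at points of $\Omega$ with }x=y.\tag{9}$$
Doob's formula, applied to a supporting line of $g$ at $s$ or at $t$, shows that $G\to0$ when an endpoint approaches the graph of $g$. Hence $G$ is continuous on $\{s<t\}$.

**Lemma 4.** *If $p\in[0,1]$ and $q=1-p$, then $(p\partial_x-q\partial_y)^2G\le0$ on $\Omega$.*

*Proof.* First let $p=1$, and translate time so that $s=0$. Doob's transformation of the bridge into a Brownian motion $W$ gives
$$G(0,x;t,y)=P\big(x+W_r<\tilde g(r)\text{ for all }r\ge0\big)=:\psi(x),$$
where
$$\tilde g(r)=\Big(1+\frac rt\Big)\,g\Big(\frac r{1+r/t}\Big)-\frac{yr}t .$$
The function $\tilde g$ is concave, since the perspective of a concave function is concave. It tends to $+\infty$ because $y<g(t)$. It is therefore nondecreasing.

Let $h>0$ and $x+h<g(0)$. The path cannot meet $\tilde g$ before it leaves $(x-h,x+h)$. When it leaves, the remaining boundary is at least as high as the original one. The strong Markov property gives $\psi(x)\ge\frac12\psi(x-h)+\frac12\psi(x+h)$, so $G_{xx}\le0$. Time reversal gives $G_{yy}\le0$, which is the case $p=0$.

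For $0<p<1$, put $c=s+p(t-s)$. The value of the bridge at time $c$ has mean $qx+py$, so its law is unchanged when $(x,y)$ is replaced by $(x+\lambda p,y-\lambda q)$. Given that this value is $z<g(c)$, the probability of staying below $g$ is
$$G(s,x+\lambda p;c,z)\,G(c,z;t,y-\lambda q).$$
Both factors are nonnegative and concave in $\lambda$. The first is nonincreasing and the second is nondecreasing, so their product is concave. Integrating over $z$ proves the lemma. ∎

For $u+v<1$, put $V(u,v,x)=G(u,x;1-v,x)$. For $0\le\sigma^2\le pq$, put
$$\mathcal L=p\,\partial_u+q\,\partial_v+\tfrac12\sigma^2\partial_x^2 .$$
Where $V>0$, equation (9) gives
$$\mathcal LV=\begin{cases}-\frac12(pG_{xx}+qG_{yy})&\text{if }\sigma^2=0,\\[2pt] -\frac12(p\partial_x-q\partial_y)^2G&\text{if }\sigma^2=pq.\end{cases}$$
Both values are nonnegative by Lemma 4. Since $\mathcal LV$ is affine in $\sigma^2$, it is nonnegative throughout $[0,pq]$.

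Fix $\delta>0$ and choose the following:

- a function $g$ as above, with $f-3\delta\le g\le f-2\delta$ on $[0,1]$;
- a number $\theta\in(0,1)$ with $\sqrt\theta f(t)\ge f(\theta t)-\delta$ on $[0,1]$;
- a smooth, convex, nondecreasing function $\omega$ on $[0,1]$ that vanishes on $[0,\delta]$ and satisfies $r-2\delta\le\omega(r)\le r$.

Then $F=\omega(V)$ is smooth on all of $\{u+v<1\}$ and satisfies $\mathcal LF\ge0$.

Consider the process
$$\zeta_m=(u_m,v_m,x_m)=\Big(\frac{\theta A_m}n,\ \frac{\theta(m-A_m)}n,\ \sqrt{\frac\theta n}\,(A_m-S_m)\Big).$$
Let $T$ be the first $m\le n$ with $|x_m|\ge R$, and $T=\infty$ if there is none. Kolmogorov's inequality gives $P(T\le n)\le1/(4R^2)$.

The stopped process stays in a fixed compact subset of $\{u+v<1\}$, and $\operatorname{Var}(X_m\mid\mathcal F_{m-1})\le p_m(1-p_m)$. By Taylor's formula, each conditional increment of $F(\zeta_m)$ before stopping is $(\theta/n)\mathcal LF+O(n^{-3/2})$. Hence, uniformly over all sequences,
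$$EF(\zeta_{T\wedge n})\ge V(0,0,0)-2\delta-O(n^{-1/2}).$$

Suppose that $T>n$ and $A_n-S_n\ge\sqrt nf(S_n/n)$. Then $|A_n-S_n|/n=O(n^{-1/2})$. By the uniform continuity of $f$, for large $n$ we have
$$x_n\ge f(\theta S_n/n)-\delta\ge f(u_n)-2\delta\ge g(u_n),$$
and so $F(\zeta_n)=0$. Since $F\le1$, we conclude that
$$P\big(A_n-S_n\ge\sqrt nf(S_n/n)\big)\le P\Big(\max_t\,(B_t-f(t))\ge-3\delta\Big)+2\delta+\frac1{4R^2}+O(n^{-1/2}).$$
Let $n\to\infty$, then $R\to\infty$, and then $\delta\to0$. ∎

## 6. Comparison

Write $\bar\Phi$ for the standard normal tail, and define $z_\alpha$ by $\bar\Phi(z_\alpha)=\alpha$.

**The factor 2 is optimal at every level.** Fix $p\in(0,1)$ and $z>0$, and put $d=z\sqrt{np(1-p)}$. Let the $X_m$ be independent Bernoulli($p$) variables until $A_m-S_m$ first exceeds $d$, and let $X_m=p$ afterwards. Then $A_n=np$. Donsker's theorem and the reflection principle give
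$$P(np-d-1\le S_n<np-d)\longrightarrow2\bar\Phi(z).\tag{10}$$
In (2), take $u_-=0$, and take $u_+(s)=p-1/n$ for $s\le np-d$ and $u_+(s)=1$ otherwise. The left side is at least the probability in (10). The crossing probability on the right is $P(Q(np-d+1)>p-1/n)$, which tends to $\bar\Phi(z)$.

The same sequence shows that concavity cannot be dropped from Theorem 2. Take $f=z\sqrt{p(1-p)}$ on a small neighborhood of $p$, rising steeply to a large constant.

**Unconfirmed knowledge.** Suppose we predict that the frequency is $p\in(0,1)$. Apply Corollary 2 to the window $np\pm n^{2/3}$ with $x=\log n$. Outside the window use any valid inequality, such as (1) or a bound from [5], at level $1/\log n$. Reduce the parameter $\epsilon$ in (4) by $2e/n+1/\log n$.

For each sufficiently large $n$, the total error probability is then at most $\epsilon$, whether or not the prediction is true. Inside the window the boundary value is
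$$\big(z_{\epsilon/2}+o(1)\big)\sqrt{np(1-p)} .$$
By (10), no smaller coefficient is possible, even if we know that $p_m=p$ for every $m$. To leading order, a correct but unconfirmed prediction is thus as useful as a confirmed one.

The exponential statistics behind (1) and the mixtures in [5] are at most $\exp\{nD(S_n/n\,\|\,A_n/n)\}$, where $D$ is the binary relative entropy; see [5, Eq. (5)]. Their coefficient is therefore at least $\sqrt{2\log(1/\epsilon)}$, however they are tuned. Storopoli's exact bound for unrestricted horizons [7, Proposition 7] has the right quantile but a larger variance.

| Method | Boundary value divided by $\sqrt{np(1-p)}$, as $n\to\infty$ | $\epsilon=0.05$ | $\epsilon=10^{-10}$ |
|---|---|---|---|
| [1], [5] | at least $\sqrt{2\log(1/\epsilon)}$ | 2.45 | 6.79 |
| [7] | $z_{\epsilon/2}/\sqrt{1-p}$ | $1.96/\sqrt{1-p}$ | $6.47/\sqrt{1-p}$ |
| Corollary 2 (optimal) | $z_{\epsilon/2}$ | 1.96 | 6.47 |

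**A single threshold.** For an integer $1\le k\le n$ and $p\in[0,1]$, the simplest case of Theorem 1 reads
$$P(S_n\ge k,\ A_n\le np)\le2P(U_{(k)}\le p)=2P\big(\mathrm{Bin}(n,p)\ge k\big).$$
Bentkus [6, Theorem 1.2] proved such a bound with $e$ in place of 2, for nonrandom $p_m$. When $A_n$ is random, one threshold does not give a confidence bound, because many values of $S_n$ must be controlled together. Corollary 1 does this through the joint law of the order statistics, without a union bound.

**Rare events.** Fix thresholds $b_0,\dots,b_K$ for $A_n$ at the counts $0,\dots,K$, and let $n\to\infty$. For binary variables, [7, Theorem 1] gives the exact limiting worst-case probability, and in this regime it is sharper than (2). That probability is at least
$$\lim_{n\to\infty}P\big(nU_{(k+1)}>b_k\text{ for some }k\le K\big).$$
So for rare events, Corollary 1 is within a factor 2 of the truth for every such boundary.

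## 7. Discussion and Conclusion

We have shown that an arbitrary dependent $[0,1]$-valued sequence can be coupled with a uniform sample of the same size. A boundary for $A_n$ can therefore be given any shape suggested by prior knowledge and be certified by a calculation for independent uniform points. This costs a factor 2 in the error probability, which cannot be reduced in general. We do not claim that (2) is sharp for each individual boundary. For a line, its limit is twice the limit of (1).

We leave two questions open. First, Theorem 2 is asymptotic. Put $T_n=(S_n+2A_n)/(3n)$ and $(a',b')=(a,b)/(1+\frac{4a}{3\sqrt n})$. In its nontrivial range, (1) can be rewritten as
$$P\Big(A_n-S_n\ge\sqrt n\,\big(b'+a'(2T_n-1)\big)\Big)\le e^{-2(b'^2-a'^2)},$$
whose right side is exactly Doob's formula. This suggests that Theorem 2 holds for every $n$ once $S_n/n$ is replaced by $T_n$. We have not proved this.

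Second, our construction uses the two ends of an interval for the two outcomes of a trial. We do not know what should replace the empirical process for trials with three or more outcomes.
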